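# A One-Square Proof of the Regret Bound for Smoothed Online Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the regret bound of Murugesan, Liu, Carbonell and Yang for adaptive smoothed online multi-task learning. The proof treats the comparator as a zeroth step of the learner and expands the squared norm of the sum of all steps. It uses no potential function, surrogate loss or outside regret theorem. The resulting bound is slightly stronger than the original, with a sum of two comparator losses replaced by their maximum. The paper also shows that the one inequality linking different rounds is itself a special case of the theorem.

## 1 Introduction

An online learner with few examples of its own may profit from the examples of related tasks. It also runs the risk that unrelated tasks pull its hypothesis in the wrong direction. The *OSMTL* algorithm of Murugesan et al. [1] limits this risk by reserving a fraction $\alpha$ of each update for the learner's own example. The rest is spread over all tasks according to a learned attention distribution. Their main theorem bounds the regret on each task, for every data sequence, in terms of $\alpha$ and the comparator's losses on all tasks.

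We derive that theorem from two observations. First, the reserved part of an update accounts for the learner's regret in that round, while the shared part costs at most the comparator's largest loss. Second, these per-round quantities are bounded through the cross terms of a single square. The proof consists of three displayed formulas, covers the whole parameter range, and loses nothing in the constants.

### 1.1 Related Work

Cavallanti et al. [2] analyze multi-task Perceptrons with fixed task relationships. Murugesan et al. [1] learn the relationships online, and Murugesan and Carbonell [3] prove a mistake bound for a related method that queries its peers for labels. The proof in [1] follows the squared distance to the comparator from round to round, as in the analyses of online gradient descent by Zinkevich [4] and of passive-aggressive learning by Crammer et al. [5].

Working with the norm of the sum of the updates goes back to Novikoff [6]. Mohri and Rostamizadeh [7] survey this method and its extension to hinge losses. Gram matrices are the basis of the performance estimation method of Drori and Teboulle [8], and Meunier and Hendrickx [9, Lemma 3.3] give an exact regret identity whose remainder reduces to our square.

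The argument closest to ours is that of Streeter and McMahan [10, Lemma 2 and Appendix A]. For linear losses in one dimension, they compute the reward of gradient descent in closed form and then maximize over the sum of the gradients. We merge these two steps into one expansion. The underlying identity and the hinge inequality we use are both classical. Our contribution is a shorter route from them to the theorem of [1].

## 2 Smoothed Multi-Task Learning

### 2.1 Setup

There are $K$ tasks and $T$ rounds, and $[n]$ denotes $\{1,\dots,n\}$. In round $t$, task $j$ supplies an instance $x_j^{(t)}\in\mathbb R^d$ and a label $y_j^{(t)}\in\{-1,+1\}$. Fix a task $k$, with current hypothesis $w_k^{(t)}$, and a comparator $w_k^*\in\mathbb R^d$. Their hinge losses on the example of task $j$ are

$$
\ell_{kj}^{(t)}=\big(1-y_j^{(t)}\langle x_j^{(t)},w_k^{(t)}\rangle\big)_+,\qquad
\ell_{kj}^{(t)*}=\big(1-y_j^{(t)}\langle x_j^{(t)},w_k^{*}\rangle\big)_+ .
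$$

The regret on task $k$ and the comparator's largest loss in round $t$ are

$$
\mathrm{Reg}_k=\sum_{t\in[T]}\big(\ell_{kk}^{(t)}-\ell_{kk}^{(t)*}\big),\qquad M_t=\max_{j\in[K]}\ell_{kj}^{(t)*}.
$$

### 2.2 Motivation

For a learner that starts at the origin, $w_k^{(t)}$ is the sum of its earlier steps. If we prepend $-w_k^*$ as a zeroth step, the partial sums become $w_k^{(t)}-w_k^*$. Squaring the full sum then gives two kinds of terms. The diagonal terms give the quantities $\|w_k^*\|^2$ and $C^2R^2T$ that appear in the bound. The cross terms pair each step with $w_k^{(t)}-w_k^*$, and this inner product compares the hinge losses of the two vectors.

### 2.3 Online Formulation

We use Algorithm 2 of [1], with the initialization $w_k^{(1)}=0$ on which its analysis there relies. The learner also keeps a probability vector $p_k^{(t)}$ over the tasks. If $\ell_{kk}^{(t)}=0$, nothing changes. Otherwise

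$$
w_k^{(t+1)}=w_k^{(t)}+C\alpha\, y_k^{(t)}x_k^{(t)}+C(1-\alpha)\sum_{j:\,\ell_{kj}^{(t)}>0}p_{kj}^{(t)}\,y_j^{(t)}x_j^{(t)}, \tag{1}
$$

and $p_{kj}^{(t+1)}\propto p_{kj}^{(t)}\exp\big(-C(1-\alpha)\ell_{kj}^{(t)}/\lambda\big)$ for a parameter $\lambda>0$. The sum in (1) includes $j=k$.

### 2.4 Regret Bound

**Theorem 1.** *Let $C>0$ and $\alpha\in(0,1]$, and suppose $\|x_j^{(t)}\|\le R$ for all $j$ and $t$. For every $k\in[K]$ and $w_k^*\in\mathbb R^d$, OSMTL satisfies*

$$
\mathrm{Reg}_k\le\frac{\|w_k^*\|^2}{2C\alpha}+\frac{1-\alpha}{\alpha}\sum_{t\in[T]}M_t+\frac{CR^2T}{2\alpha}. \tag{2}
$$

The value $\alpha=0$ is omitted because both (2) and the bound in [1] divide by $\alpha$.

**Corollary 2.** *With $\alpha=\frac{\sqrt T}{1+\sqrt T}$ and $C=\frac{1+\sqrt T}{T}$,*

$$
\mathrm{Reg}_k\le\sqrt T\Big(\frac12\|w_k^*\|^2+\frac1T\sum_{t\in[T]}M_t+2R^2\Big).
$$

**Proposition 3.** *Let $v_0,\dots,v_T\in\mathbb R^d$ satisfy $\|v_1\|=\dots=\|v_T\|$ and $\sum_{t=0}^T\|v_t\|<1$. There is an instance with $\alpha=C=1$ on which the right side of (2) exceeds the left side by exactly $\frac12\|v_0+\dots+v_T\|^2$.*

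The proofs appear in the supplementary material below. We draw four consequences.

1. **Theorem 1 and Corollary 2 of [1] follow.** The middle term of the bound in [1] is $\frac{(1-\alpha)T}{\alpha}b_t$, where
$$b_t=\ell_{kk}^{(t)*}+\max_{j\ne k}\ell_{kj}^{(t)*},$$
and the other two terms are those of (2). The index $t$ is left unbound there. The summation in their proof produces $\sum_t b_t$ in place of $Tb_t$, and one may also read the term more weakly as $T\max_t b_t$. Our bound implies both readings, since $M_t\le b_t$. It cannot be read as holding for an arbitrary single $t$, as an example in the supplementary material shows.

2. **The middle term improves by up to a factor of two.** The full factor is gained when the comparator's own loss equals its largest loss on the other tasks.

3. **The attention rule is irrelevant to the bound.** The proof uses only that each $p_k^{(t)}$ is a probability vector, so it covers the thresholding rule of [1] as well.

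4. **The square is part of the statement.** On the instances of Proposition 3, the theorem says precisely that $\|v_0+\dots+v_T\|^2\ge0$. This is the only inequality linking different rounds that our proof uses. When the vectors sum to zero, (2) holds with equality.

## 3 Conclusion

We proved the regret bound for *OSMTL* from one inequality for the hinge loss and the expansion of one square. Keeping the reserved and shared parts of the update apart shortens the argument and also sharpens the bound.

# Supplementary Material

## Theoretical Proofs

### Proof of Theorem 1

*Proof.* Put $v_0=-w_k^*$ and $v_t=w_k^{(t+1)}-w_k^{(t)}$ for $t\in[T]$. Then $v_0+\dots+v_{t-1}=w_k^{(t)}-w_k^*$, and $\|v_t\|\le CR$ for $t\in[T]$ by (1).

Whenever $\ell_{kj}^{(t)}>0$,

$$
\big\langle y_j^{(t)}x_j^{(t)},\,w_k^{(t)}-w_k^*\big\rangle=\big(1-y_j^{(t)}\langle x_j^{(t)},w_k^*\rangle\big)-\ell_{kj}^{(t)}\;\le\;\ell_{kj}^{(t)*}-\ell_{kj}^{(t)}\;\le\;M_t .
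$$

Apply the first inequality to the $\alpha$-term of (1), and the bound $M_t\ge0$ to the sum, whose weights total at most one. This gives

$$
\big\langle v_t,\,w_k^{(t)}-w_k^*\big\rangle\le C\alpha\big(\ell_{kk}^{(t)*}-\ell_{kk}^{(t)}\big)+C(1-\alpha)M_t .
$$

The same holds in a round without an update, where $v_t=0$ and $\ell_{kk}^{(t)}=0$. Hence

$$
\begin{aligned}
0\le\Big\|\sum_{t=0}^Tv_t\Big\|^2&=\sum_{t=0}^T\|v_t\|^2+2\sum_{t=1}^T\big\langle v_t,\,w_k^{(t)}-w_k^*\big\rangle\\
&\le\|w_k^*\|^2+C^2R^2T-2C\alpha\,\mathrm{Reg}_k+2C(1-\alpha)\sum_{t=1}^TM_t .
\end{aligned}
$$

Dividing by $2C\alpha$ gives (2). $\square$

### Proof of Corollary 2

*Proof.* Here $C\alpha=\frac{1-\alpha}{\alpha}=\frac1{\sqrt T}$ and $\frac{CT}{\alpha}=\frac{(1+\sqrt T)^2}{\sqrt T}\le4\sqrt T$. Substitute these in (2). $\square$

### Proof of Proposition 3

*Proof.* Take $R=\|v_1\|$ and $w_k^*=-v_0$, and give every task the example $(v_t,+1)$ in round $t$. By induction $w_k^{(t)}=v_1+\dots+v_{t-1}$: this vector has inner product less than $1$ with $v_t$, so round $t$ triggers an update and adds $v_t$. Since $\langle v_t,w_k^*\rangle<1$ as well, neither hinge loss is truncated, and

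$$
\mathrm{Reg}_k=\sum_{t=1}^T\langle v_t,w_k^*-w_k^{(t)}\rangle=-\sum_{0\le s<t\le T}\langle v_s,v_t\rangle .
$$

The right side of (2) is $\frac12\sum_{t=0}^T\|v_t\|^2$, so the difference is $\frac12\|\sum_{t=0}^T v_t\|^2$. $\square$

### The Unbound Index in the Original Statement

Let $d=1$, $K=3$, $k=1$, $\alpha=C=\frac14$ and $R=w_1^*=1$, with uniform initial attention and all labels $+1$. Give the three tasks the instances $(1,-1,-1)$ in rounds $t<T$ and $(1,1,1)$ in round $T$.

At the origin all three losses equal $1$, so the attention stays uniform. For $t<T$ the step is $C\big(\frac14-\frac34\cdot\frac13\big)=0$. The learner therefore predicts with $0$ throughout, and $\mathrm{Reg}_1=T$. However, $b_T=0$, so the bound of [1] evaluated at $t=T$ would be $8+T/2$, which is less than $T$ for $T>16$. The comparator term must therefore be aggregated over the rounds.

## Relationship to Earlier Proofs

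The proof in [1] bounds the sum of the decrements of $\|w_k^{(t)}-w_k^*\|^2$ from above, and each decrement from below by a nine-line chain. It merges the two coefficients of the learner's own example into $\eta_{kk}=\alpha+(1-\alpha)p_{kk}$. That coefficient must later be lowered to $\alpha$ in front of a difference of unknown sign, which is where the extra $\ell_{kk}^{(t)*}$ enters. We never merge the coefficients, so this step and its cost disappear.

The other natural proof is a reduction to online gradient descent [4]. One defines a mixture of hinge losses for each update round, checks that (1) is a subgradient step for it, proves the gradient descent bound, and converts regret on the mixture into regret on task $k$. Quoting the gradient descent bound would shorten this, but that bound is already the whole case $\alpha=1$ of the theorem. Our proof needs no mixture loss and no conversion.

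Summing the potential decrements in either proof yields the same identity as expanding our square, as does combining the two steps in [10]. With the comparator as a zeroth step, that identity is just the formula for the square of a sum, and no telescoping, Cauchy–Schwarz step or maximization is needed to finish.
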